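# Sharp Bounds for 1-Randomised Policies in the Discounted MDP Approach to the Hamiltonian Cycle Problem

Claude

*Autonomous unpublished manuscript*

We study the polytope of occupation measures obtained by embedding the Hamiltonian cycle problem in a discounted Markov decision process. Ejov, Filar, Haythorpe, and Nguyen showed that its 1-randomised extreme points mix a short cycle with a noose cycle when a parameter $\mu$ of the initial distribution is small enough. We classify the extreme points for every $\mu\in(0,1/N)$ and find the exact range in which their description holds for all graphs on $N$ nodes. In that range, every strongly connected graph with out-degrees $d_i$ has an easily computed choice of home node 1 for which there are at most $d_1\prod_i d_i$ extreme points. For undirected graphs, this bound holds for every home node and every $\mu$. For each constant out-degree $d\ge2$, the bound is asymptotically attained, and it shows that only a proportion $O(1/N)$ of the 1-randomised supports yield extreme points. In directed graphs, dropping the restriction on either $\mu$ or the home node raises the worst-case proportion to $\Theta(N^{-1/2})$.

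*Key words:* Markov decision processes; Hamiltonian cycles; extreme points

*MSC subject classification:* Primary: 90C40; secondary: 05C45, 52B05

**1. Preliminaries.** The study of the Hamiltonian cycle problem (HCP) through Markov decision processes (MDPs) began with Filar and Krass [7]. Feinberg [6] used a discounted MDP to obtain a polytope with one extreme point for each Hamiltonian cycle (HC) of a given graph. Its remaining extreme points are the obstacle to finding an HC by linear programming.

Ejov et al. [3, Theorem 3.1] described these points. They placed initial mass $\mu$ on every node other than the *home node* 1. For $\mu$ below an unspecified $\mu_0$, they proved that each 1-randomised extreme point mixes a short-cycle policy and a noose-cycle policy, with a unique mixing probability. They took this as an indication that few 1-randomised policies yield extreme points, but gave no bound.

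Later work concerns $\mu=0$. Eshragh and Filar [4] divided the non-Hamiltonian extreme points into four types. Eshragh et al. [5], the closest work on counting, characterised the feasible bases and studied their expected numbers in binomial random graphs. Kalinowski and Mohammadian [9] analysed the smaller polytope cut out by additional "wedge" constraints, which we do not consider.

For an arbitrary graph, the best bound we know of comes from the general theory of hyperplane sections of polytopes (O'Neil [12], Khovanskii [10]; see also De Loera et al. [2]). For constant out-degree, it shows that a proportion $O(N^{-1/2})$ of the 1-randomised supports yield extreme points.

**Illustration.** Some restriction on $\mu$ is needed in the theorem of [3]. Take the complete graph on five nodes, the discount factor $\beta=1/4$, and $\mu=1/25$. Let $f_1$ and $f_2$ send the nodes $(1,2,3,4,5)$ to $(2,3,2,1,1)$ and $(2,3,2,1,2)$, respectively. Both trace the noose $1\to2\to3\to2$. Their occupation measures of node 1 are $0.86$ and $0.85$, whereas that of an HC is $0.8541\ldots$. Hence a mixture of these two nooses is an extreme point.

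In §3 we classify all extreme points and show that the largest threshold valid for all graphs on $N$ nodes is

$$\mu^*=\left[N+\frac{1-\beta^N}{\beta^{N-1}}\max\left\{0,\;N-3-\frac1{1-\beta}\right\}\right]^{-1}.\tag{1}$$

Our main result, Theorem 4.1, rests on an exact counting identity. Let the graph be strongly connected, with out-degrees $d_i$, and let $\pi$ be the stationary distribution of its simple random walk. Call a node *minimal* if it minimises $\pi_i/d_i$. We prove that there are at most $d_1\prod_i d_i$ extreme points if the home node is minimal and $\mu\le\mu^*$, or if the graph is undirected. For undirected cubic graphs, the proportion of 1-randomised supports that yield extreme points is therefore at most $3/N$.

In §5 we construct graphs showing that the bound is asymptotically exact and that its hypotheses are needed. Table 1 summarises the outcome. Its $O(N^{-1/2})$ upper bounds are the classical ones just mentioned, and we determine the leading constant only where it is displayed.

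TABLE 1. Largest proportion of 1-randomised supports that yield extreme points, over all $\beta$ and all strongly connected graphs with constant out-degree $d\ge2$, as $N\to\infty$.

| Graphs | $0<\mu<\mu^*$ | $0<\mu<1/N$ |
|---|---|---|
| Undirected ($dN$ even) | $\Theta(1/N)$ | $\Theta(1/N)$ |
| Directed, minimal home node | $\left(\frac{2d}{d-1}+o(1)\right)/N$ | $\Theta(N^{-1/2})$ |
| Directed, any home node | $\Theta(N^{-1/2})$ | $\Theta(N^{-1/2})$ |

**2. The discounted MDP formulation.** Throughout, $G$ is a strongly connected directed graph on $\mathcal S=\{1,\dots,N\}$, $N\ge3$, without loops or parallel arcs. Its arc set is $\mathcal A$. The actions at node $i$ are $\mathcal A(i)=\{a\mid(i,a)\in\mathcal A\}$, and $d_i=|\mathcal A(i)|$. We call $G$ *undirected* if the reverse of every arc is an arc.

The positive probability vector $\pi$ is determined by

$$\sum_{i:(i,j)\in\mathcal A}\frac{\pi_i}{d_i}=\pi_j,\qquad j\in\mathcal S.\tag{2}$$

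If each node has equal in- and out-degree, then $\pi_i/d_i$ is constant and every node is minimal.

Unless stated otherwise, $\beta\in(0,1)$ and $\mu\in(0,1/N)$. Let $\nu=(1-(N-1)\mu,\mu,\dots,\mu)$ and write $x_i=\sum_{a\in\mathcal A(i)}x_{ia}$. The occupation measure space $\mathcal X_\beta$ is given by

$$x_j-\beta\sum_{i:(i,j)\in\mathcal A}x_{ij}=\nu_j\quad(j\in\mathcal S),\qquad x\ge0.$$

The polytope $\overline{\mathcal X}_\beta$ of [3] is its section by the hyperplane

$$x_1=v^h:=\frac{1-N\mu}{1-\beta^N}+\frac{\mu}{1-\beta}.\tag{3}$$

Because $\nu>0$, the map $f\mapsto x(f)$ from stationary policies to their occupation measures is a bijection onto $\mathcal X_\beta$, with inverse $f_{ia}=x_{ia}/x_i$ (Filar and Vrieze [8]). It preserves supports. Hence $\mathcal X_\beta$ has the face lattice of a product of simplices, of dimension $m=|\mathcal A|-N$. Its vertices correspond to the

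$$D=\prod_{i=1}^N d_i$$

deterministic policies, which we regard as maps $f\colon\mathcal S\to\mathcal S$.

The edges of $\mathcal X_\beta$ correspond to *switches*, that is, unordered pairs of deterministic policies that differ at exactly one node, the *splitting node*. The interior of an edge consists of the 1-randomised policies with a given support. There are $\sum_i\binom{d_i}{2}D/d_i=mD/2$ switches.

For a deterministic policy $f$, define

$$t_j(f)=\min\{t\ge0\mid f^t(j)=1\},\qquad k(f)=1+t_{f(1)}(f),\qquad W(f)=\sum_{j=1}^N\beta^{t_j(f)},$$

with $\min\emptyset=\infty$ and $\beta^\infty=0$. We say that $j$ *reaches home* if $t_j(f)<\infty$, and we call $W(f)$ the *weight* of $f$. Following [3], $f$ is a *short cycle* if $k(f)<N$, *Hamiltonian* if $k(f)=N$, and a *noose* if $k(f)=\infty$. Let $H$ be the number of Hamiltonian policies.

**3. Structure of 1-randomised policies for all parameters.** We first locate each vertex relative to the hyperplane (3). Put $v(f)=x_1(f)$ and

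$$\theta=\frac1{1-\beta}+\left(\frac1\mu-N\right)\frac{\beta^N}{1-\beta^N}.\tag{4}$$

As $\mu$ increases through $(0,1/N)$, $\theta$ decreases through all of $(1/(1-\beta),\infty)$. Call a noose *light*, *critical*, or *heavy* according as its weight is less than, equal to, or greater than $\theta$.

PROPOSITION 3.1. *Short cycles and heavy nooses have $v(f)>v^h$. Hamiltonian policies and critical nooses have $v(f)=v^h$. Light nooses have $v(f)<v^h$.*

PROOF. Started at $j$, the process visits node 1 at times $t_j,\ t_j+k,\ t_j+2k,\dots$, where $k=k(f)$. Thus

$$v(f)=\frac{1-N\mu+\mu W(f)}{1-\beta^{k}}.$$

If $k<\infty$, the nodes of the cycle through 1 contribute $(1-\beta^k)/(1-\beta)$ to $W(f)$. Hence $v(f)\ge(1-N\mu)/(1-\beta^k)+\mu/(1-\beta)$, with equality when $k=N$. For $k<N$, this lower bound exceeds $v^h$. If $k=\infty$, then $v(f)-v^h=\mu(W(f)-\theta)$. □

Call a switch $\{f_1,f_2\}$ *active* if $f_1$ is a short cycle or a heavy noose and $f_2$ is a light noose.

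THEOREM 3.1. *Let $\beta\in(0,1)$ and $\mu\in(0,1/N)$.*

(i) *The deterministic extreme points of $\overline{\mathcal X}_\beta$ are given by the Hamiltonian policies and the critical nooses. The other extreme points are the points $x(\alpha f_1+(1-\alpha)f_2)$, one for each active switch $\{f_1,f_2\}$.*

(ii) *For an active switch, let $\ell_s$ be the length of the cycle of $f_s$ through the splitting node, with $\ell_s=\infty$ if there is none. Then*

$$\frac{\alpha}{1-\alpha}=\frac{(v^h-v(f_2))(1-\beta^{\ell_2})}{(v(f_1)-v^h)(1-\beta^{\ell_1})}.$$

(iii) *If $\mu<\mu^*$, every noose is light. If $\mu\le\mu^*$, every 1-randomised extreme point mixes a short cycle and a noose. For every $\mu>\mu^*$, the polytope of the complete graph has an extreme point that mixes two nooses.*

Part (ii) is included for completeness. Its analogue for $\mu=0$ is in [3], where the reader is referred to Nguyen [11] for $\mu>0$.

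PROOF. The extreme points of a hyperplane section of a polytope are the vertices on the hyperplane, together with one point on each edge whose ends lie strictly on opposite sides. Proposition 3.1 therefore gives (i).

For (ii), the extreme point is $\lambda x(f_1)+(1-\lambda)x(f_2)$, where $\lambda/(1-\lambda)=(v^h-v(f_2))/(v(f_1)-v^h)$. The two policies agree until the splitting node $i$ is first visited. Hence $x_i(f_s)=c/(1-\beta^{\ell_s})$ with the same $c>0$ for $s=1,2$. Now use $\alpha/(1-\alpha)=\lambda x_i(f_1)/((1-\lambda)x_i(f_2))$.

For (iii), at least two nodes fail to reach home under a noose, so its weight is at most $1+(N-3)\beta$. By (1) and (4), $\theta-1-(N-3)\beta$ has the sign of $\mu^*-\mu$. This proves the first two assertions.

Now let $\mu>\mu^*$. Then $1+\beta<\theta<1+(N-3)\beta$, so $j=\lfloor(\theta-1)/\beta\rfloor$ satisfies $1\le j\le N-4$. In the complete graph, fix the noose $1\to2\to3\to2$. Each of the other $N-3$ nodes chooses node 2 unless specified below.

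*Case 1.* Suppose that $\theta>1+j\beta$. Let $j$ nodes choose node 1, and switch one further node from 2 to 1. The weight rises from $1+j\beta$ to $1+(j+1)\beta$.

*Case 2.* Suppose that $\theta=1+j\beta$. Let $j-1$ nodes choose node 1. Take two further nodes $u,u'$, let $u'$ choose $u$, and switch $u$ from 2 to 1. The weight rises from $1+(j-1)\beta$ to $1+j\beta+\beta^2$.

In both cases the switch joins a light noose to a heavy one. □

In particular, the description in [3] holds on all of $(0,1/N)$, for all graphs, exactly when $(N-3)(1-\beta)\le1$. If $\mu=\mu^*<1/N$, the complete graph has critical nooses. Thus Proposition 3.1(ii) of [3], which states that a deterministic policy satisfying (3) is Hamiltonian, also needs a restriction on $\mu$.

**4. Number of 1-randomised extreme points.** Let $R$ be the number of active switches, or equivalently of 1-randomised extreme points. Let $\mathcal L$ be the set of light nooses and $\mathcal C$ the set of short cycles. From now on, all policies are deterministic.

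Given $f$, a node $i$, and $a\in\mathcal A(i)$, follow $f$ from $a$ and stop on first being in $\{1,i\}$. The action $a$ is *homing* if we stop at 1, *returning* if we stop at $i\ne1$, and *lost* if we never stop. A *fibre at $i$* is a set of $d_i$ policies that agree at all other nodes. The classification of the actions at $i$ is the same throughout such a fibre.

LEMMA 4.1. *Let $f$ and $f'$ lie in one fibre at $i$, and let $f$ be light.*

(i) *If $f'(i)$ is not homing, then $f'$ is light.*

(ii) *If $f(i)$ and $f'(i)$ are both homing, then $i\ne1$ and $f'$ is a noose.*

PROOF. In (i), a node that reaches home under $f'$ does so without using the arc out of $i$. Hence $t_j(f')\ge t_j(f)$ for all $j$, and $W(f')\le W(f)$. Also, $f'$ is a noose: for $i\ne1$ because $f'(1)=f(1)$, and for $i=1$ because $f'(1)$ is not homing.

In (ii), $i\neq1$ because $f$ is a noose. Under either policy, a node reaches home exactly when its trajectory meets $\{1,i\}$. So the node $f'(1)=f(1)$ does not reach home under $f'$ either. □

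We count two kinds of objects at each node $i$:

- $B_i$ is the number of switches at $i$ in which exactly one policy is light and exactly one of the two actions is homing.
- $Z_i$ is the number of pairs $(f,a)$ in which $f$ is light, $f(i)$ is homing, and $a\in\mathcal A(i)$ is returning.

PROPOSITION 4.1. *For every $\beta\in(0,1)$ and $\mu\in(0,1/N)$,*

$$\sum_{i=1}^N\frac{\pi_i}{d_i}\,(B_i+Z_i)=\pi_1|\mathcal L|.\tag{5}$$

PROOF. For a policy $f$, let $\sigma_j=1$ if $j$ reaches home and $\sigma_j=0$ otherwise. Put

$$\Delta(f,i)=\sum_{a\in\mathcal A(i)}(\sigma_a-\sigma_{f(i)}).$$

We have $\sigma_{f(i)}=\sigma_i$ for $i\ne1$. If $f$ is a noose, then $\sigma_1=1$ and $\sigma_{f(1)}=0$, so (2) gives

$$\sum_i\frac{\pi_i}{d_i}\Delta(f,i)=\sum_j\pi_j\sigma_j-\sum_i\pi_i\sigma_{f(i)}=\pi_1.$$

It therefore suffices to show that $\sum_{f\in\mathcal L}\Delta(f,i)=B_i+Z_i$ for each $i$.

Consider a fibre at $i$ with $\gamma$ homing, $\rho$ returning, and $\eta$ lost actions. If $f(i)$ is homing, then $\sigma_a=0$ precisely for the lost actions, so $\Delta(f,i)=-\eta$. Otherwise, $\sigma_a=1$ precisely for the homing actions, so $\Delta(f,i)=\gamma$.

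A fibre with no light policy contributes nothing to either side. In any other fibre, all $\rho+\eta$ policies with a non-homing action at $i$ are light, by Lemma 4.1(i). Suppose that $\gamma_0$ of the remaining $\gamma$ policies are light. Then the sum of $\Delta(f,i)$ over the light policies of the fibre is

$$(\rho+\eta)\gamma-\gamma_0\eta=(\rho+\eta)(\gamma-\gamma_0)+\gamma_0\rho.$$

The two terms on the right are the contributions of this fibre to $B_i$ and $Z_i$. □

We can now prove the main result.

THEOREM 4.1. *Let $G$ be strongly connected, $\beta\in(0,1)$, and $\mu\in(0,1/N)$. Suppose that either*

(i) *the home node is minimal and $\mu\le\mu^*$, or*

(ii) *$G$ is undirected.*

*Then $\overline{\mathcal X}_\beta$ has at most $d_1D$ extreme points. In particular, if $|\mathcal A|>N$, the proportion of switches that are active is at most $2d_1/(|\mathcal A|-N)$.*

PROOF. Under either hypothesis the home node is minimal. Writing $B=\sum_iB_i$ and $Z=\sum_iZ_i$, we obtain from (5) that

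$$B+Z\le d_1|\mathcal L|.\tag{6}$$

We shall prove that

$$R\le d_1(|\mathcal L|+|\mathcal C|).\tag{7}$$

This suffices, because the deterministic extreme points come from policies outside $\mathcal L\cup\mathcal C$.

By Lemma 4.1, an active switch that is not counted by $B$ has two homing actions, has a splitting node other than 1, and joins a heavy noose to a light one. Call such a switch a *rerouting*. Under (i) there are no heavy nooses, so $R\le B$ and (7) follows.

Assume (ii). By (6), it is enough to show that there are at most $Z+d_1|\mathcal C|$ reroutings.

Let $\{f_1,f_2\}$ be a rerouting at $i$, with $f_1$ heavy. The paths from $f_1(i)$ and $f_2(i)$ to node 1 avoid $i$, and they coincide from their first common node $c_0$ onwards. Their initial parts, together with $i$, form a simple undirected cycle $c_0,c_1,\dots,c_\ell=c_0$ with $\ell\ge3$. Label it so that

$$i=c_r,\qquad f_1(i)=c_{r-1},\qquad f_2(i)=c_{r+1},$$

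where $1\le r\le\ell-1$. The path from $c_0$ to 1, including its ends, avoids $c_1,\dots,c_{\ell-1}$.

For $0\le s\le\ell-1$, let $g_s$ agree with $f_2$ outside $\{c_1,\dots,c_{\ell-1}\}$, and put

$$g_s(c_q)=\begin{cases}c_{q-1},&1\le q\le s,\\ c_{q+1},&s<q\le\ell-1.\end{cases}$$

These are policies because $G$ is undirected, and $g_{r-1}=f_2$, $g_r=f_1$. They have the same action at node 1 and the same set of nodes that reach home. Hence all of them are nooses.

Passing from $g_{s-1}$ to $g_s$ changes the number of steps from $c_s$ to $c_0$ from $\ell-s$ to $s$. It therefore decreases $t_j$ by $\ell-2s$ for every $j$ whose path home passes through $c_s$, and changes no other $t_j$. Thus $W(g_s)-W(g_{s-1})$ has the sign of $\ell-2s$. As $W(g_r)>W(g_{r-1})$, we have $2r<\ell$, and so

$$W(g_0)<\dots<W(g_{r-1})<\theta<W(g_r).$$

It follows that $g_0$ is light, and that the triple $(g_0,c_0,c_1)$ determines the rerouting. Indeed, following $g_0$ from $c_1$ to $c_0$ recovers the cycle, and $r$ is the least $s$ with $W(g_s)>\theta$. It remains to count the triples.

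*Case 1.* Suppose that $c_0\ne1$. At the node $c_0$, the action $g_0(c_0)$ is homing and the action $c_1$ is returning. So $(g_0,c_1)$ is counted by $Z_{c_0}$, and there are at most $Z$ such triples.

*Case 2.* Suppose that $c_0=1$. Replace the action of $g_0$ at node 1 by $c_1$, obtaining a policy $g$ that traces the cycle $c_0,\dots,c_\ell$. This cycle omits the node $g_0(1)$, which does not reach home under $g_0$. Hence $g\in\mathcal C$. The pair $(g,g_0(1))$ determines the triple, so there are at most $d_1|\mathcal C|$ such triples. □

The home node is ours to choose, and a minimal one is found by solving (2). So for $\mu\le\mu^*$, the theorem applies to every strongly connected graph after relabelling.

For undirected graphs there is also a simple lower bound.

COROLLARY 4.1. *Let $G$ be undirected, with all degrees between 2 and $d_{\max}$, and let $\mu<\mu^*$. Then*

$$\frac{D}{2d_{\max}}\le R\le d_1D\qquad\text{and}\qquad H\le2d_{\max}2^{-N/2}R.$$

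PROOF. Choose $a\in\mathcal A(1)$ and $b\in\mathcal A(a)\setminus\{1\}$. Any switch at $a$ between the actions 1 and $b$, with $f(1)=f(b)=a$, is active. The number of these switches is $\sum_{a,b}D/(d_1d_ad_b)\ge D/(2d_{\max})$.

Next, $H$ is at most the permanent of the adjacency matrix, which is at most $\prod_i(d_i!)^{1/d_i}$ by Brègman's theorem [1]. Finally, $(d!)^{1/d}\le d/\sqrt2$ for $d\ge2$. This is an equality for $d=2$, and otherwise follows from $(d!)^{1/d}\le(d+1)/2$. □

REMARK. These results also bear on Feinberg's polytope, where $\mu=0$. There, the support of a non-Hamiltonian extreme point consists of the arcs reachable from node 1 in some switch between a short cycle and a noose ([3]; see [5, Theorem 2]). An extreme point is determined by its support, so the bound $d_1D$ holds at $\mu=0$ for a minimal home node.

Moreover, letting $\mu\downarrow0$ shows that the $N+1$ arcs of each such switch form a feasible basis at $\mu=0$, while each HC lies in at most $m$ bases. For every graph in Corollary 4.1, the Hamiltonian bases thus make up a proportion at most $2md_{\max}2^{-N/2}$ of the feasible bases. Exponential rarity was shown in [5] for expected numbers in random graphs.

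For comparison, we record the bound that needs neither hypothesis of Theorem 4.1. It is an instance of the classical index argument for sections of simple polytopes (Khovanskii [10]), and we do not claim it as new.

PROPOSITION 4.2. *For every home node, $\beta$, and $\mu$, we have $R\le D\left(\sum_i(d_i^2-1)/12\right)^{1/2}$.*

PROOF. Perturb $x_1$ to a linear function that takes distinct values at the vertices and still ranks $U=\{f\mid v(f)>v^h\}$ above all other policies. Let $\kappa(f)$ be the number of lower neighbours of $f$.

In a simple polytope, the number of vertices with $k$ lower neighbours depends only on $k$ and the face lattice (Ziegler [14, §8.3]). Computing in a product of simplices shows that, for uniformly random $f$, $\kappa(f)$ is distributed as a sum of independent uniform variables on $\{0,\dots,d_i-1\}$. Its mean is $m/2$ and its variance is $\sum_i(d_i^2-1)/12$.

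Every active switch is an edge leaving $U$. The number of such edges is

$$\sum_{f\in U}(2\kappa(f)-m)\le\sum_f|\kappa(f)-m/2|\le D\sqrt{\operatorname{Var}\kappa}.\qquad\square$$

**5. Extremal graphs.** We now show that Theorem 4.1(i) is asymptotically exact, and that without either of its hypotheses the order in Proposition 4.2 is attained. Together with §4, this establishes Table 1. A graph is *$d$-regular* if all in- and out-degrees equal $d$; every node of such a graph is minimal.

THEOREM 5.1. *Fix $d\ge2$ and $\varepsilon>0$. There is $c=c(d)>0$ such that, for all sufficiently large $N$, each of the following exists on $N$ nodes:*

(i) *a Hamiltonian $d$-regular graph with $R\ge(1-\varepsilon)d^{N+1}$ for every home node, every $\beta$, and every $\mu<\mu^*$;*

(ii) *a Hamiltonian graph with all out-degrees $d$, and a home node, with $R\ge c\sqrt N\,d^N$ for every $\beta$ and every $\mu<\mu^*$;*

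(iii) *a Hamiltonian $d$-regular graph, and a home node, with $R\ge c\sqrt N\,d^N$ for $\beta=1-3/N$ and some $\mu\in(0,1/N)$.*

PROOF. *Part* (i). Fix an integer $w\ge4d$ with $2d/w<\varepsilon$. Join each $j$ to $j+s$ modulo $N$ for $s\in\{1,\dots,d-1,w\}$. This graph is Hamiltonian, $d$-regular, and invariant under rotation. Choose $f$ uniformly at random.

Take $\lfloor(N-1)/w\rfloor$ disjoint blocks of $w$ consecutive nodes in $\{2,\dots,N\}$. Every closed walk meets every block. Call a block a *gate* if $f(j)=j+1$ throughout it. The blocks are gates independently, each with probability $d^{-w}$, so the probability of having no gate is exponentially small in $N$.

Suppose that $f$ has a gate, with last node $z$. Then every trajectory visits $z$, and $f$ has a single cycle, whose steps sum to $N$. We claim that $f$ contributes to no $Z_i$. If $(f,a)$ did, then the arc $(i,a)$ and the path from $a$ to $i$ would form a closed walk all of whose nodes reach home. This walk meets the gate, which does not contain node 1, so $z$ would reach home. Then so would $f(1)$, and $f$ would not be a noose. Hence $Z=o(D)$.

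Let $n=\lceil2dN/w\rceil<N$. If $f$ has a gate and its cycle has more than $n$ nodes, then the first $n$ steps from some node sum to less than $N$. These steps are taken at distinct nodes, and fewer than $N/w\le n/(2d)$ of them have size $w$. By Chernoff's bound for the binomial distribution, this has probability at most $Ne^{-n/(8d)}$.

Thus, except with exponentially small probability, at most $n$ nodes lie on cycles of $f$. In particular, $H=o(D/N)$. By rotational symmetry, node 1 lies on a cycle with probability at most $2d/w+o(1)$.

For $\mu<\mu^*$ every noose is light, and a switch counted by $B$ is active unless it contains a Hamiltonian policy. Therefore (5) gives

$$R\ge B-dNH=d|\mathcal L|-Z-dNH\ge(1-2d/w-o(1))\,d^{N+1}.$$

*Part* (ii). Let $w=d^r$ be the least power of $d$ with $w\ge d\sqrt{2N}$, and let $L=\lfloor(N-3)/w\rfloor$. Then $L=\Theta(\sqrt N)$ and $L/w\le1/(2d^2)$.

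We start from a layered de Bruijn graph $Q_r$. Its nodes are pairs $(t,u_1\cdots u_r)$, with a layer $t$ taken modulo $L$ and letters in $\{0,\dots,d-1\}$. Its arcs are

$$(t,u_1\cdots u_r)\to(t+1,u_2\cdots u_rb),\qquad b=0,\dots,d-1.$$

It is the line digraph of $Q_{r-1}$, which is strongly connected and $d$-regular. An Euler circuit of $Q_{r-1}$ therefore gives an HC of $Q_r$. We modify $Q_r$ as follows.

1. Delete the arcs leaving layer $L-1$ that are not on this HC.
2. Replace one remaining arc $(y,z)$ leaving that layer by a path $y\to2\to3\to\cdots\to1\to z$ through $N-Lw\ge3$ new nodes. Add the arc $(3,2)$.
3. Join each node of layer $L-1$ to node 1 if its last letter is 0, and to node 2 if its last letter is 1, unless that arc is already present.
4. Add arbitrary arcs at nodes of out-degree less than $d$ until all out-degrees equal $d$.

The resulting graph is Hamiltonian and has $N$ nodes.

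Fix $t\in\{0,\dots,L-3\}$ and choose $f$ uniformly. Let $i=f^t(z)$, and let $a_0,a_1$ be the successors of $i$ with last letters $0,1$. Follow $f$ from $a_0$ and $a_1$ as far as layer $L-1$. Until they meet, these trajectories are distributed as two independent simple random walks.

Two such independent walks cannot coincide after fewer than $r$ steps, and they coincide with probability $1/w$ after any given number of steps from $r$ onwards. They finish with last letters 0 and 1, respectively, with probability $d^{-2}$. Hence the two trajectories finish in this way with probability at least $d^{-2}-L/w\ge1/(2d^2)$.

With conditional probability $d^{-5}$, the two final nodes choose nodes 1 and 2, respectively, and $f(1)=z$, $f(2)=3$, $f(3)=2$. In that event, the action $a_0$ at $i$ gives a short cycle of length $L+1$, and the action $a_1$ gives a noose. Each switch obtained in this way arises from at most $d$ pairs $(f,t)$. Thus $R\ge(L-2)d^N/(2d^8)$ for $\mu<\mu^*$.

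*Part* (iii). Join each $j$ to $j+1,\dots,j+d$ modulo $N$. Then replace the arcs $(1,2)$ and $(d+1,d+2)$ by $(1,d+2)$ and $(d+1,2)$. The graph is $d$-regular and has the HC

$$1\to d+1\to2\to\cdots\to d\to d+2\to\cdots\to N\to1.$$

Choose $f$ uniformly among the $d^{N-2d-1}$ policies with

$$f(j)=d+1\ \ (j\le d),\qquad f(d+1)=2,\qquad f(j)\equiv j+1\ \ (j>N-d).$$

All of them are nooses, and the nodes that reach home are $1$ and $d+2,\dots,N$.

Let $n=N-d-1$. Give node 1 *position* 0, and node $N+1-q$ position $q$ for $1\le q\le n$. The time $\tau_q$ to reach home from position $q$ satisfies

$$\tau_q=q\quad(q\le d),\qquad\tau_q=1+\tau_{q-s_q}\quad(q>d),$$

where the steps $s_q$ are independent and uniform on $\{1,\dots,d\}$. The weight is $W=\sum_{q=0}^n\beta^{\tau_q}$. We show that it is concentrated above $1/(1-\beta)=N/3$, and then place $\theta$ where many switches cross it.

The mean step is at least $3/2$, so Wald's identity gives $E\tau_q\le2q/3+d$. By Jensen's inequality, for large $N$,

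$$EW\ge\sum_{q=0}^n\beta^{2q/3+d}=\left(\frac{1-e^{-2}}2+o(1)\right)N>0.4N.\tag{8}$$

For the variance, resample one step $s_q$. Divide the positions below $q$ into consecutive blocks of $d$, numbered downwards from 1. Let $Y$ be the number of the first block that contains a position at most $d$ or has all its steps equal to 1. Then $Y$ is stochastically dominated by a geometric variable with parameter $d^{-d}$.

The old and new trajectories from $q$ merge within $(Y+1)d$ positions, so $\tau_q$ changes by at most $(Y+1)d$. Every other $\tau_{q'}$ changes by the same amount or not at all. Since $|\beta^s-\beta^t|\le3|s-t|/N$ for nonnegative integers $s,t$, the weight changes by at most $3(Y+1)d$.

The Efron–Stein inequality (Steele [13]) bounds the variance of a function of independent variables by half the sum of the mean squared changes under resampling one variable. It gives $\operatorname{Var}W\le CN$, with $C$ depending only on $d$.

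Now let $d+2\le q\le n/2$. With probability $p=d^{-d-1}$, we have $s_{q-1}=s_q=\dots=s_{q+d-1}=1$. In that event, changing $s_q$ to 2 decreases $\tau_{q'}$ by one for every $q'\ge q$. This raises the weight by at least $(n/2)(1-\beta)\beta^N$, which tends to $3e^{-3}/2$ and so exceeds $1/20$ for large $N$.

Let $J$ be the interval with centre $EW$ and half-length $\sqrt{2CN/p}$. By Chebyshev's inequality, $W\notin J$ with probability at most $p/2$. Hence at least

$$(n/2-d-2)\,\frac p2\,d^{N-2d-1}$$

switches join two nooses whose smaller weight lies in $J$ and whose weights differ by more than $1/20$.

Cover $J$ by $O(\sqrt N)$ intervals of the form $[a,a+1/40)$. One of them contains the smaller weights of at least $c\sqrt N\,d^N$ of these switches. By (8), its right endpoint exceeds $N/3$, so by (4) it equals $\theta$ for some $\mu\in(0,1/N)$. For this $\mu$, all those switches are active. □

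**Example 5.1.** The identity (5) also gives exact counts. Return to the complete graph on five nodes, now with $\beta\ge1/2$. Then $\mu^*=1/5$, so every noose is light for all $\mu\in(0,1/5)$.

Sorting the nooses by whether the trajectory from node 1 visits two, three, or four other nodes gives

$$|\mathcal L|=12\cdot16+24\cdot2\cdot4+24\cdot3=456.$$

A pair counted by $Z$ uses two nodes for the noose and the other two for a path $a\to i\to1$, so $Z=24$. Hence $B=4\cdot456-24=1800$.

Each of the 24 Hamiltonian policies forms a switch with six nooses. Therefore $R=1800-144=1656$ of the 7680 switches are active, and $\overline{\mathcal X}_\beta$ has exactly 1680 extreme points.
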